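# Training Two-Layer ReLU Networks on Uniform Inputs Is Inconsistent or Needs Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer ReLU networks with He-initialized weights and inputs that are uniform on a ball in $\mathbb R^d$. All parameters are trained on the least-squares loss, by gradient descent on the population loss or by stochastic gradient descent with fresh samples and square-summable step sizes. Neither the number of samples nor the number of iterations is limited.

For every $d\ge50$ we construct a smooth radial target of which networks with zero initial biases learn nothing, with probability tending to one as the width grows. Training is therefore inconsistent for an input distribution with a density. Nonzero biases drawn independently of the weights make the best iterate consistent, but the required width can be exponential. For large even $d$ we construct a ReLU network with $O(d)$ neurons and polynomially bounded weights on which training converges to the zero function at every width between $d\log^9d$ and $d^{d/8}$. With the usual uniform biases, width $d^{5d}$ suffices.

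## 1 Introduction

Two-layer ReLU networks can approximate every square-integrable function, and many functions need only a few neurons. Gradient methods may fail to find these representations, but it is natural to hope that extra neurons, data and training time remove the difficulty. We show that this hope can be false for a very simple input distribution.

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$ with regression function $f^*(x)=\mathbb E(Y\mid X=x)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_X)$. The risk of a predictor $f$ is $\frac12\mathbb E(Y-f(X))^2$. It exceeds the Bayes risk by
$$\mathcal E(f)=\tfrac12\|f-f^*\|^2 .$$
A learning method is *consistent* if this excess risk tends to zero in probability as the sample size grows.

Holzmüller and Steinwart (2022) proved that gradient descent (GD) from the zero-bias initialization of He et al. (2015) is not always consistent. Their inputs lie on a line and have almost no mass near the origin, where all kinks start. The kinks never meet a data point, so the activation pattern stays fixed.

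Their paper leaves three questions open:

- Does the failure occur for inputs of higher intrinsic dimension?
- Does it extend to other optimizers, such as stochastic gradient descent (SGD)?
- Do randomly placed kinks move to suitable positions when the network is not strongly over-parameterized?

### 1.1 Contribution

We answer these questions for uniform inputs on a ball and training with fresh data.

- **Inconsistency in full dimension** (Theorem 12). For each $d\ge50$ there is a smooth radial target with $|f^*|\le1$ on which every iterate has excess risk at least $1/8$, with probability tending to one as the width grows. This holds for zero biases and for the random kink initialization that Holzmüller and Steinwart propose as a remedy.
- **Exponential width for a small teacher** (Theorem 10). For large even $d$ there is a network with $4d+13$ neurons on which every iterate has excess risk at least $1/42$, with high probability, at all widths from $d\log^9d$ to $d^{d/8}$. This covers all six bias initializations compared in their Section 10.
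- **Matching positive results** (Corollary 15). Independent nonzero biases make the best iterate consistent. For symmetric uniform biases, width $d^{5d}$ suffices for the teacher.

Both targets are exactly orthogonal to every neuron in a large open set. Our main theorem shows that training never leaves this set, although every kink passes through the data.

### 1.2 Related Work

Safran and Shamir (2018) proved that spurious local minima exist when a ReLU network is fitted to a ReLU teacher. In their experiments, a few additional neurons largely remove them. Zimmermann et al. (2026) construct spurious minima that persist under arbitrary over-parameterization. These theorems do not say whether training reaches such minima. Boursier and Flammarion (2025) prove convergence to a spurious stationary point at every width, for three data points and a small initialization.

Shamir (2018), Song et al. (2017), Goel et al. (2020) and Diakonikolas et al. (2020) show that many steps are needed when gradients or correlations are known only to limited accuracy. Making a target orthogonal to low-degree polynomials is a standard device in this literature, and our teacher uses it too. Wojtowytsch and E (2020) prove that the risk can decay very slowly in time. These results leave open that exact gradients, followed for long enough, succeed at polynomial width. Theorem 10 excludes this in our setting.

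Chizat and Bach (2018) and Petit et al. (2026) show that convergent infinite-width flows are optimal if the initialization has sufficiently large support. Ji et al. (2021) prove consistency of early-stopped shallow networks for classification. Our positive results use a comparator argument of the kind found there.

Our radial target lies in the null space of the interior Radon transform, a classical object in tomography (Natterer, 1986). The link between this transform and ReLU networks is well known (Ongie et al., 2020). Eldan and Shamir (2016) use oscillating radial functions as obstacles to approximation. In Theorem 12 the target is fixed while the width grows, so the approximation error vanishes.

Sections 2 and 3 give the setting and the mechanism. Section 4 states the main theorem, and Sections 5 and 6 apply it. Sections 7 and 8 explain its proof and its relation to kernel analyses. Section 9 contains the positive results. The remaining proofs are in the appendix.

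## 2 Neural Network Architecture and Training

Throughout, $d\ge50$ and $m\ge3$. The symbol $|\cdot|$ denotes the Euclidean norm, and $C$ denotes universal constants that may change from line to line.

**Definition 1.** Put $\bar x=(x,1)$. For $\theta=(a,b)\in\mathbb R^d\times\mathbb R$, let
$$\varphi_\theta(x)=(\theta\cdot\bar x)_+,\qquad 1_\theta(x)=1\{\theta\cdot\bar x>0\}.$$
A network of width $m$ is a function
$$f_W=c+\sum_{i=1}^m w_i\varphi_{\theta_i}.$$
Here $W=(\Theta,v)$ consists of the hidden layer $\Theta=(\theta_1,\dots,\theta_m)$ and the output layer $v=(c,w)$. The *kink* of a neuron is the hyperplane $\theta\cdot\bar x=0$. Its distance from the origin is $|b|/|a|$.

**Assumption 2 (Data distribution).** $X$ is uniform on the centered ball of radius $R=\sqrt{d+2}$, and $|Y|\le1$.

This radius standardizes the inputs, so that $\mathbb E\bar X\bar X^\top=I$.

**Assumption 3 (Initialization).** The variables $a_{i,0}\sim\mathcal N(0,\frac2dI)$, $w_{i,0}\sim\mathcal N(0,\frac2m)$ and $\beta_i$ are independent. The $\beta_i$ have a common law on $[-3,3]$. We set $c_0=0$ and use one of two rules:

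- **(K)** $b_{i,0}=|a_{i,0}|\beta_i$, which prescribes the kink distances;
- **(I)** $b_{i,0}=\beta_i$, which makes the biases independent of the weights.

Zero biases fall under both rules. The scheme $U_{k-}(1)$ of Holzmüller and Steinwart (2022) is of type (K). Their schemes $U(1)$ and $U_\pm(1)$ and the PyTorch default for the biases are of type (I).

**Assumption 4 (Training).** The iterates are $W_{k+1}=W_k-h_kg_k$, where $g_k$ is the average of $(f_{W_k}(x)-y)\nabla_Wf_{W_k}(x)$ over $B_k$ fresh samples. The value $B_k=\infty$ stands for the exact population gradient. The sequences $(h_k)$ and $(B_k)$ are deterministic and satisfy
$$0\le h_k\le\frac{\eta_0}{m}\min\Big\{1,\frac{B_k}d\Big\},\qquad\sum_{k\ge0}\frac{h_k^2}{B_k}\le\frac1{m^2},$$
where $\eta_0>0$ is a small universal constant. We write $f_k=f_{W_k}$ and $t_k=\sum_{j<k}h_j$.

This includes population GD with the constant step size $\eta_0/m$. It also includes single-sample SGD with $h_k=\frac{\eta_0}{md}(k+1)^{-3/4}$. In both cases $t_k\to\infty$.

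## 3 A Closer Look at the Training Behavior

The target enters the population gradient only through its mean and its correlations with neurons near the current ones.

**Definition 5.** An open set $\Omega\subset\{(a,b):a\ne0\}$ is *blind* for $f^*$ if $\mathbb Ef^*(X)=0$ and $\langle f^*,\varphi_\theta\rangle=0$ for all $\theta\in\Omega$.

While all neurons lie in a blind set,
$$\mathcal E(f_W)=\tfrac12\|f^*\|^2+\tfrac12\|f_W\|^2. \tag{1}$$
The network is then no better than the zero predictor, and refitting the output layer cannot help.

A blind start does not by itself imply failure. The initial function is nonzero, and removing it moves the hidden layer. If the neurons are nearly linearly dependent, the output weights decay slowly and keep moving the hidden layer for a long time. A single neuron that leaves $\Omega$ can pick up the target. We must therefore control all neurons at all times.

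## 4 Main Result

**Theorem 6.** Let $\Omega$ be blind for $f^*$ and let $r\in(0,1]$. Fix an initial hidden layer $\Theta_0$ such that

- (a) $|\Theta_0|^2\le50m$ and $|a_{i,0}|\ge r$ for all $i$;
- (b) $\|f_W\|\ge r|w|$ for every $W$ with $|\Theta-\Theta_0|\le r$;
- (c) every point within distance $r$ of some $\theta_{i,0}$ belongs to $\Omega$.

Put
$$\delta=\frac{d\log^2m}{mr^4}.$$
With probability at least $1-C\delta^{1/3}$ over the output weights and the samples, the following hold.

- (i) $|\Theta_k-\Theta_0|\le r$ for all $k\ge0$.
- (ii) $\mathcal E(f_k)\ge\frac12\|f^*\|^2$ for all $k\ge0$.
- (iii) If $t_k\to\infty$, then $W_k$ converges to a local minimum of the population loss that represents the zero function.

Condition (b) is a quantitative form of linear independence of the neurons. The next proposition verifies it for a random hidden layer. Let $e$ be the first unit vector and write $a_\perp=a-(a\cdot e)e$.

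**Proposition 7.** Let $\kappa=4$ under (K) and $\kappa=8m^{1.1/d}$ under (I). Suppose that $(\kappa+1)^2\le R^2/2$, which always holds under (K). For a sufficiently small universal constant $\eta_1>0$, put
$$\vartheta=m^{-2.1/(d-1)},\qquad r^2=\eta_1\,e^{-(\kappa+1)^2}\,m^{-21/(d-1)}\log^{-3}m .$$
With probability at least $1-Cm^{-1/10}$, conditions (a) and (b) hold, and every $(a,b)$ within distance $r$ of some $\theta_{i,0}$ satisfies
$$|b|<\kappa|a|,\qquad|a_\perp|\ge\tfrac12\vartheta|a| . \tag{2}$$

For this value of $r$,
$$\delta\le C\,d\,e^{2(\kappa+1)^2}\,m^{42/(d-1)-1}\log^8m. \tag{3}$$

**Remark 8.** With exact gradients, the proof does not use the bound on $Y$. Training $\gamma f_W$ on $f^*$ with steps $h_k/\gamma^2$ is the same as training $f_W$ on $f^*/\gamma$ with steps $h_k$. Theorem 6 therefore holds for every output multiplier $\gamma>0$, including the small multipliers used to encourage feature learning.

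## 5 Over-parameterization

We first construct a small network whose blind set contains all but a tiny fraction of the initial neurons.

**Lemma 9.** Let $d$ be even. There is a function
$$f^*(x)=\sum_{l=1}^{4d+13}\gamma_l\,(e\cdot x-s_l)_+,\qquad|s_l|\le1,\quad|\gamma_l|\le4d+12,$$
with $|f^*|\le1$ and $\|f^*\|^2\ge1/21$, for which the following set is blind:
$$\Omega=\big\{(a,b):|a\cdot e|+|b|<\sqrt{d+1}\,|a_\perp|\big\}.$$

*Proof.* Let $p(t)\propto(R^2-t^2)^{(d-1)/2}$ be the density of $e\cdot X$. Divide $[-1,1]$ into $N=2(d+3)$ equal intervals and place a symmetric hat function of height one on each. Consider their linear combinations $g$ with coefficients in $[-1,1]$ that satisfy the $d+3$ equations
$$\int g(t)t^j\,dt=0\quad(0\le j\le d),\qquad\int g(t)p(t)\,dt=\int g(t)\,t\,p(t)\,dt=0. \tag{4}$$
The admissible coefficient vectors form a nonempty polytope. At an extreme point, at most $d+3$ coefficients lie in $(-1,1)$, so $\int g^2\ge1/3$.

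Take such a $g$ and put $f^*(x)=g(e\cdot x)$. It has at most $2N+1$ kinks, with slope changes of size at most $2N$. Since $p\ge1/7$ on $[-1,1]$ by (7) in Appendix A, we have $\|f^*\|^2\ge1/21$. By (4), $\mathbb Ef^*(X)=0$.

Fix $\theta\in\Omega$ and $|t|\le1$. Conditionally on $e\cdot X=t$, the variable $\theta\cdot\bar X$ has the law of $A+BZ$, where
$$A=(a\cdot e)t+b,\qquad B=|a_\perp|\sqrt{R^2-t^2},$$
and $Z$ has density proportional to $(1-z^2)^{(d-2)/2}$ on $[-1,1]$. The definition of $\Omega$ gives $|A|<B$.

The function $s\mapsto\mathbb E|s+Z|$ is even, and its second derivative is twice the density of $Z$. On $[-1,1]$ it is therefore a polynomial $\sum_{j\le d/2}\pi_js^{2j}$. Consequently,
$$p(t)\,\mathbb E|A+BZ|\ \propto\ \sum_{j=0}^{d/2}\pi_j|a_\perp|^{1-2j}A^{2j}(R^2-t^2)^{d/2-j},$$
which is a polynomial in $t$ of degree at most $d$. Using $z_+=(z+|z|)/2$ and (4), we obtain
$$\langle f^*,\varphi_\theta\rangle=\tfrac12\int g(t)p(t)\big(A+\mathbb E|A+BZ|\big)\,dt=0.\qquad\blacksquare$$

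**Theorem 10.** Let $d$ be even and sufficiently large, let $f^*$ be the teacher of Lemma 9, and use either rule (K) or rule (I). Suppose that
$$d\log^9d\le m\le d^{d/8}.$$
With probability at least $1-C(\log d)^{-1/3}$,
$$\mathcal E(f_k)\ge\tfrac1{42}\qquad\text{for all }k\ge0,$$
and if $t_k\to\infty$, training converges to a spurious local minimum representing the zero function. For $m\ge d^2$, the probability is at least $1-Cm^{-1/10}$.

*Proof.* The upper bound on $m$ gives $\kappa\le8d^{0.14}$ and $\vartheta\ge d^{-0.27}$. For large $d$, Proposition 7 applies and $1+\kappa<\frac12\vartheta\sqrt{d+1}$. Thus (2) implies condition (c).

If $m\le e^d$, then $\kappa$ and $m^{42/(d-1)}$ are bounded, and (3) gives $\delta\le Cd\log^8m/m$. This is at most $C/\log d$. For $m\ge d^2$ it is at most $Cm^{-3/10}$.

If $m>e^d$ and $d$ is large, then $2(\kappa+1)^2\le Cd^{0.28}\le\frac1{10}\log m$, and (3) gives $\delta\le Cm^{-1/2}$.

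Theorem 6 now yields the claims. The limit is spurious because a network of width $m$ can represent $f^*$ exactly. $\blacksquare$

The theorem includes noise-free labels and exact gradients. The failure is therefore caused by optimization alone.

## 6 Inconsistency

The teacher is hard only up to a certain width. Inconsistency requires one target that stays hard as $m\to\infty$ in a fixed dimension.

**Lemma 11.** For every $d\ge50$ there is a radial $f^*\in C^\infty(\mathbb R^d)$ with $|f^*|\le1$ and $\|f^*\|^2\ge1/4$ for which $\Omega=\{(a,b):|b|<4|a|\}$ is blind.

*Proof.* Put $\nu=(d-1)/2$. For $\chi\in C_c^\infty((16,R^2))$, define
$$\psi(s)=\frac{(-1)^d}{\Gamma(\nu+1)}\int_0^\infty\chi^{(d)}(s+\tau)\,\tau^{\nu}\,d\tau,\qquad f^*(x)=\psi(|x|^2).$$
Then $f^*$ is smooth and supported in the ball. Its integral over a hyperplane at distance $|t|$ from the origin is a constant multiple of
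$$\int_{t^2}^\infty\psi(s)(s-t^2)^{\nu-1}\,ds\ \propto\ \int_{t^2}^\infty\chi^{(d)}(s)(s-t^2)^{d-1}\,ds\ \propto\ \chi(t^2).$$
The first step uses Fubini's theorem and the beta integral, and the second uses integration by parts.

For $|u|=1$ and $|b|<4$, the correlation $\langle f^*,\varphi_{(u,b)}\rangle$ is therefore a multiple of $\int_4^\infty(t+b)\chi(t^2)\,dt$. Likewise, $\mathbb Ef^*(X)$ is a multiple of $\int_4^\infty\chi(t^2)\,dt$. Hence $\Omega$ is blind provided that
$$\int_4^\infty\chi(t^2)\,dt=\int_4^\infty t\,\chi(t^2)\,dt=0. \tag{5}$$

It remains to choose $\chi$. Since $\mathbb P(|X|\le4)<1/10$, there is $\zeta\in C_c^\infty((16,R^2))$ with $0\le\zeta\le0.9$ and $\mathbb E\,\zeta(|X|^2)^2>1/2$. Take $\chi(s)=\omega^{-\nu}\zeta(s)\cos(\omega s)$.

The map $\chi\mapsto\psi$ is the Weyl derivative of order $\nu$. It multiplies the Fourier component $e^{i\xi s}$ by $(-i\xi)^\nu$ (Samko et al., 1993, Section 7). Dominated convergence in the Fourier integral of $\zeta$ gives
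$$\psi(s)=\zeta(s)\cos(\omega s-\pi\nu/2)+o(1)$$
uniformly in $s$ as $\omega\to\infty$.

The two integrals in (5) tend to zero. We can make them vanish by subtracting $o(1)$ multiples of two fixed test functions from $\chi$, which preserves the last formula. By the Riemann–Lebesgue lemma, $\|f^*\|^2\to\frac12\mathbb E\,\zeta(|X|^2)^2>1/4$. Any sufficiently large $\omega$ works. $\blacksquare$

**Theorem 12.** Let $d\ge50$, let $f^*$ be the target of Lemma 11, and use zero biases or any other initialization of type (K). For every $m$, with probability at least $1-Cd^{1/3}m^{-1/22}$,
$$\mathcal E(f_k)\ge\tfrac18\qquad\text{for all }k\ge0.$$
In particular, SGD as in Assumption 4 is inconsistent for every sequence of widths $m_n\to\infty$ and every stopping rule.

*Proof.* Proposition 7 applies with $\kappa=4$, and (2) gives condition (c). By (3), $\delta\le Cd\,m^{-1/7}\log^8m$. Apply Theorem 6. $\blacksquare$

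No relation between the width $m_n$ and the sample size $n$ is required.

**Remark 13.** The construction allows any $\chi$ satisfying (5). The smooth radial functions with this blind set therefore form an infinite-dimensional vector space.

## 7 Proof Idea

Like Holzmüller and Steinwart (2022), we compare training with a linear reference system. Ours trains only the output layer, on the zero target. Its iterates $\bar f_k$ are Gaussian random functions.

The reference function need not be very small in $L^2$. However, its correlation with any fixed unit vector is of order $(mt_k)^{-1/2}$. The force on the hidden layer consists of such correlations, and taking the supremum over all neurons costs only a factor $\sqrt d$. The force accumulated up to time $T$ is thus of order $\sqrt{dT/m}$. A dissipation estimate transfers this bound to the true iterates without an exponential factor in $T$.

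By condition (b), the output layer has become small at time $T=r^{-2}\log m$. From then on, $|v|^2$ decreases at a rate of order $\|f\|^2$. The hidden layer moves at speed at most $|w|\|f\|\le\|f\|^2/r$. Its entire remaining path is therefore controlled by $|v|^2/r$, however long training continues.

## 8 Relation to Neural Tangent Kernels

A blind target is orthogonal to all tangent features at initialization, so the linearized network cannot learn it. This alone says nothing about the actual network at late times.

Kernel analyses such as that of Du et al. (2019) obtain control for all times from the smallest eigenvalue of the $n\times n$ Gram matrix of the samples. They require the width to exceed the sample size, which is impossible with unlimited data.

We use the $m\times m$ Gram matrix of the neurons instead. For bounded kink distances, its smallest eigenvalue is at least $m^{-O(1/d)}$ up to logarithms. High dimension makes this eigenvalue large enough to outweigh the force described above. This is the reason for the assumption $d\ge50$.

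## 9 Exploring Possible Improvements

Training does succeed if suitable neurons are already present at initialization.

**Proposition 14.** Let $\varepsilon\in(0,1)$. Suppose that
$$\Big\|f^*-\sum_{l=1}^N\gamma_l\varphi_{\theta_l^*}\Big\|\le\varepsilon,\qquad S\ge\max\Big\{1,\sum_l|\gamma_l|\Big\},\qquad \mu:=\min_l\mathbb P\big(|\theta_{1,0}-\theta^*_l|\le\varepsilon/S\big)>0 .$$
Put $A=S^2/\mu+(5/\varepsilon^2)^{d+1}$. If $m\ge A/\varepsilon^3$ and $mt_K\ge A/\varepsilon^2$, then $\min_{k\le K}\|f_k-f^*\|^2\le\varepsilon$ with probability at least $1-C\varepsilon-Ne^{-\mu m/8}$.

**Corollary 15.** Use rule (I).

- (i) Suppose that the bias law is not the point mass at zero. For every distribution satisfying Assumption 2, $\min_{k\le K}\mathcal E(f_k)\to0$ in probability as $m\to\infty$ and $mt_K\to\infty$.
- (ii) Suppose that the biases are uniform on $[-b_0,b_0]$ with $d^{-1/2}\le b_0\le3$, and that $t_k\to\infty$. For the teacher of Lemma 9, large $d$ and $m\ge d^{5d}$, we have $\inf_k\mathcal E(f_k)\le1/d$ with probability at least $1-C/d$.

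*Proof.* (i) Let $b\ne0$ belong to the support of the bias law. By Proposition 14, it suffices to show that the functions $\varphi_{(a,b)}$, $a\in\mathbb R^d$, span a dense subspace of $L^2(P_X)$.

Let $f$ be orthogonal to all of them. Then $\mathbb E f(X)(u\cdot X+s)_+=0$ for all unit vectors $u$ and all $s$ with the sign of $b$. Differentiating twice in $s$ shows that $f$, extended by zero outside the ball, integrates to zero over almost every hyperplane. The Radon transform is injective on $L^1$, so $f=0$.

(ii) Take $\varepsilon=1/d$ and $\theta_l^*=d^{-1/2}(e,-s_l)$, so that $S\le Cd^{5/2}$. The ball of radius $\varepsilon/S$ around $\theta_l^*$ contains a cube of side $d^{-4}/C$ on which the density of $\theta_{1,0}$ is at least one. Thus $\mu\ge(Cd^4)^{-(d+1)}$. For large $d$, this gives $A/\varepsilon^3\le d^{5d}$ and $\mu m\ge d^3$. $\blacksquare$

Together with Theorem 12, part (i) gives an exact criterion under rule (I). The best iterate is consistent for all targets on the ball if and only if the biases are not identically zero. Part (ii) shows that the exponent in Theorem 10 has the correct order $d\log d$.

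## 10 Conclusion

The inconsistency caused by zero initial biases does not depend on low-dimensional data or on a gap around the kinks. It occurs for uniform inputs and a smooth target. Independent random biases remove it asymptotically, but a teacher with $O(d)$ neurons can still defeat networks of exponential width.

Our results have several limits. They concern fresh samples, and so do not cover unlimited passes over a fixed sample or SGD with persistent noise. The targets satisfy exact orthogonality relations and are not generic. We also do not treat dimensions below $50$, widths below $d\log^9d$ in Theorem 10, or deeper networks.

## Appendix A. Notation and Basic Estimates

Define the linear map $J_W$ from parameter space to $L^2(P_X)$ by
$$J_W\Delta=\Delta c+\sum_i\big(\Delta w_i\,\varphi_{\theta_i}+w_i1_{\theta_i}\,\Delta\theta_i\cdot\bar x\big).$$
Since $\|\theta\cdot\bar x\|=|\theta|$, we have $\|J_W\|^2\le1+|W|^2$. Pointwise, $|\nabla_Wf_W(x)|^2\le(d+3)(1+|W|^2)$.

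Let $\mathbb E_k$ denote expectation given everything before step $k$, and write $J_k=J_{W_k}$. Then
$$g_k=J_k^*(f_k-f^*)+\xi_k,\qquad\mathbb E_k\xi_k=0 .$$
If all neurons lie in a blind set, differentiating the identity in Definition 5 shows that $J_k^*f^*=0$.

Put $\nu_k=dmh_k^2/B_k$. Assumption 4 gives $\nu_k\le\eta_0h_k$ and $\sum_k\nu_k\le d/m$. Whenever $|W_k|^2\le200m$,
$$h_k\|J_k\|^2\le C\eta_0,\qquad h_k^2\,\mathbb E_k|\xi_k|^2\le C\nu_k(1+\|f_k\|^2). \tag{6}$$
We choose $\eta_0$ small enough to absorb the resulting terms below.

The density of a one-dimensional projection of $X$ is $p(t)=p(0)(1-t^2/R^2)^{(d-1)/2}$. It has variance one and its maximum at zero, so $p(0)\ge1/\sqrt{12}$. It follows that
$$p(t)\ge\tfrac17\quad(|t|\le1),\qquad p(t)\ge\tfrac14e^{-t^2}\quad(t^2\le R^2/2). \tag{7}$$
A two-dimensional projection has density
$$\frac d{2\pi R^2}\big(1-|y|^2/R^2\big)_+^{(d-2)/2}\le e^{-|y|^2/4}. \tag{8}$$

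**Lemma A.1.** Let $\bar W=(\Theta_0,\bar v)$, $\Delta=W-\bar W$ and $q=J_W\Delta-(f_W-f_{\bar W})$. Then
$$\|q\|\le|\Delta|^2+|\bar w||\Delta| .$$
If $|a_{i,0}|\ge r$ for all $i$, then also
$$\|q\|\le|\Delta|^2+Cr^{-1/2}\,|\bar w|_4\,|\Delta|^{3/2},$$
where $|\cdot|_4$ is the $\ell^4$ norm.

*Proof.* Expanding the definition gives
$$q=\sum_i\Delta w_i\,1_{\theta_i}\,\Delta\theta_i\cdot\bar x+\sum_i\bar w_iq_i,\qquad q_i=(1_{\theta_{i,0}}-1_{\theta_i})\,\theta_{i,0}\cdot\bar x .$$
The first sum has norm at most $|\Delta|^2$. Where the two indicators differ, $|\theta_{i,0}\cdot\bar x|\le|\Delta\theta_i\cdot\bar x|$. Hence $\|q_i\|\le|\Delta\theta_i|$, which proves the first bound.

Let $y$ be the projection of $x$ onto a plane containing $a_{i,0}$ and $a_i$, and put $s=|\Delta\theta_i|$. On the annulus $j\le|y|<j+1$, we have $|q_i|\le s(j+2)$, and $q_i$ vanishes outside a strip of width $2s(j+2)/r$. By (8),
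$$\|q_i\|^2\le\frac{Cs^3}r\sum_{j\ge0}(j+2)^4e^{-j^2/4}\le\frac{Cs^3}r .$$
Hölder's inequality with exponents $4$ and $4/3$ gives the second bound. $\blacksquare$

## Appendix B. Stochastic Proofs

The following lemma uses the expansion in ridge polynomials of Logan and Shepp (1975) and Petrushev (1998).

**Lemma B.1.** Put $u_i=a_i/|a_i|$. Suppose that $|a_i|\ge\alpha$ and $|b_i|\le\kappa|a_i|$ for all $i$, where $(\kappa+1)^2\le R^2/2$. Suppose also that $1-(u_i\cdot u_j)^2\ge\vartheta^2$ for $i\ne j$. Then
$$\|f_W\|^2\ge C^{-1}\alpha^2\vartheta^6\,e^{-(\kappa+1)^2}\,m^{-6/d}(\log m)^{-3}\,|w|^2 .$$

*Proof.* Let $U_k$ be the orthonormal polynomials for the density $p$. Let $P_k$ be the Gegenbauer polynomial of index $d/2$, normalized by $P_k(1)=1$. The vector $X$ is the projection of a uniform point on the sphere of radius $R$ in $\mathbb R^{d+2}$. The Funk–Hecke formula therefore gives
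$$\mathbb E\,U_k(u\cdot X)U_l(u'\cdot X)=1_{k=l}\,P_k(u\cdot u').$$

Laplace's integral formula states that $P_k(t)=\mathbb E(t+i\sqrt{1-t^2}\,V)^k$, where $V$ has density proportional to $(1-s^2)^{d/2-1}$ on $[-1,1]$. The variable $1-V^2$ has the law $\mathrm{Beta}(d/2,1/2)$. A $\mathrm{Beta}(a,1/2)$ variable stochastically dominates a $\mathrm{Beta}(a,1)$ variable, so it is at most $y$ with probability at most $y^a$. For $1-t^2\ge\vartheta^2$ and $y\in(0,1)$, we obtain
$$|P_k(t)|\le\mathbb E\,e^{-k\vartheta^2(1-V^2)/2}\le y^{d/2}+e^{-k\vartheta^2y/2}.$$

Choose $y=(4m)^{-2/d}$ and $K=\lceil2\log(4m)/(y\vartheta^2)\rceil$. For $k\ge K$ the right-hand side is at most $1/(2m)$. Diagonal dominance then gives $(P_k(u_i\cdot u_j))_{ij}\succeq\frac12I$.

Write $(t+b_i/|a_i|)_+=\sum_k\lambda_{ik}U_k(t)$. Keeping only the degrees $k\ge K$ in $f_W$ yields
$$\|f_W\|^2\ge\frac12\sum_iw_i^2|a_i|^2\sum_{k\ge K}\lambda_{ik}^2 .$$
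The inner sum is the squared distance in $L^2(p)$ from the shifted ReLU to the polynomials of degree below $K$. Restrict the integral to the interval of length two centered at the kink. By (7), the sum is at least $\frac14e^{-(\kappa+1)^2}$ times the corresponding squared distance for $t_+$ in $L^2[-1,1]$.

For even $k\ge2$, the Legendre polynomials satisfy
$$\int_0^1tL_k(t)\,dt=-\frac{L_k(0)}{(k-1)(k+2)},\qquad L_k(0)^2\ge\frac1{Ck},\qquad\int_{-1}^1L_k^2=\frac2{2k+1}.$$
The latter squared distance is thus at least $K^{-3}/C$. Substituting the value of $K$ proves the claim. $\blacksquare$

*Proof of Proposition 7.* Put $\alpha=\frac12m^{-1.1/d}$. We use three events.

First, Chebyshev's inequality gives $\sum_i|a_{i,0}|^2\le4m$ with probability at least $1-C/m$. Under either rule this implies $|\Theta_0|^2\le50m$.

Second, the bound $\mathbb P(\chi_d^2\le yd)\le(ey)^{d/2}$ for chi-squared variables and a union bound give $\min_i|a_{i,0}|\ge\alpha$ with probability at least $1-m^{-1/10}$.

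Third, consider any two of the $m$ initial directions and the first unit vector. Their squared sine has the law $\mathrm{Beta}((d-1)/2,1/2)$. All these sines are therefore at least $\vartheta$, except with probability $m^2\vartheta^{d-1}=m^{-1/10}$.

On these events, $|b_{i,0}|\le\frac34\kappa|a_{i,0}|$. For small $\eta_1$ we have $r\le\alpha\vartheta/20$, which completes (a). Moving a neuron by at most $r$ changes $|a|$ and $b$ by at most $|a_{i,0}|/20$, and changes its direction by at most $\vartheta/10$. The sine between two unit vectors is 1-Lipschitz in each of them. This proves (2).

It also shows that Lemma B.1 applies with $\alpha/2$ and $\vartheta/2$ whenever $|\Theta-\Theta_0|\le r$. Since $2.2+12.6+6\le21$, condition (b) follows for small $\eta_1$. $\blacksquare$

## Appendix C. Reference Dynamics

Assume (a) and (b) of Theorem 6. Let $\Phi v=f_{(\Theta_0,v)}$ and $\Sigma=\Phi^*\Phi$. Since $\|\Sigma\|\le51m$, we have $0\preceq h_k\Sigma\preceq I$. Define
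$$M_k=\prod_{j<k}(I-h_j\Sigma),\qquad\bar v_k=M_kv_0,\qquad\bar f_k=\Phi\bar v_k .$$
Steps with $h_k=0$ have no effect and are omitted.

For $f\in L^2(P_X)$, put
$$[f]=\sup_\theta\big|\mathbb E\,f(X)1_\theta(X)\bar X\big|\le\|f\| .$$
Integrating along the segment from $\theta$ to $\theta'$ gives
$$|\langle f,\varphi_\theta-\varphi_{\theta'}\rangle|\le[f]\,|\theta-\theta'| . \tag{9}$$

**Lemma C.1.** For every $k$ we have $|\bar v_k|\le|v_0|$ and
$$\mathbb E\|\bar f_k\|^2\le C,\qquad\mathbb E|\bar w_{\cdot,k}|_4^2\le\frac C{\sqrt m},\qquad\mathbb E|\bar v_k|^2\le\frac2m+2e^{-2r^2t_k},$$
$$\mathbb E\sum_{j<k}h_j[\bar f_j]\le C\sqrt{\frac{d\,t_k}m}.$$

*Proof.* The matrix $M_k$ is a contraction, so $\bar v_k$ is centered Gaussian with covariance at most $\frac2mI$. Together with $\operatorname{tr}\Sigma\le51m$, this proves the first two expectation bounds.

By (b), $v^\top\Sigma v\ge r^2|v|^2$ on the hyperplane $c=0$. Hence at most one eigenvalue of $\Sigma$ is below $r^2$. The third bound follows from $\mathbb E|\bar v_k|^2\le\frac2m\operatorname{tr}M_k^2$.

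Every eigenvalue $s$ of $\Sigma$ satisfies $h_ks\le1$. Therefore
$$\|M_k\Sigma M_k\|\le\max_ss\,e^{-2st_k}\le C/t_{k+1}.$$
For any $\psi\in L^2(P_X)$, the variable $\langle\bar f_k,\psi\rangle=v_0^\top M_k\Phi^*\psi$ is thus centered Gaussian with variance at most $C\|\psi\|^2/(mt_{k+1})$.

The quantity $[\bar f_k]$ is the supremum of this process over
$$\Psi=\{(z\cdot\bar x)1_\theta:|z|\le1,\ \theta\in\mathbb R^{d+1}\}.$$
This class lies in the unit ball of $L^2(P_X)$ and contains zero. By (8), the fourth moments of $z\cdot\bar X$ are bounded, so
$$\|(z\cdot\bar x)1_\theta-(z'\cdot\bar x)1_{\theta'}\|\le|z-z'|+C\|1_\theta-1_{\theta'}\|^{1/2}.$$
Half-spaces have VC dimension $d+1$, so their indicators have $L^2$ covering numbers at most $(C/\varepsilon)^{Cd}$. The same bound follows for $\Psi$. Dudley's entropy integral now gives
$$\mathbb E[\bar f_k]\le C\sqrt{\frac d{mt_{k+1}}};$$
see Vershynin (2018, Theorems 8.1.3 and 8.3.18) for both facts. Finally, $\sum_{j<k}h_j/\sqrt{t_{j+1}}\le2\sqrt{t_k}$. $\blacksquare$

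## Appendix D. Training Dynamics

*Proof of Theorem 6.* We may assume $\delta\le4^{-6}$, since otherwise the claim is trivial for large $C$. Put
$$T=r^{-2}\log m,\qquad\rho^2=\delta^{1/3}/T .$$
Then $\delta=dT^2/m$, $\rho\le\delta^{1/6}r\le r/4$ and $d/m\le\rho^2$. Let $k_1$ be the first index with $t_{k_1}\ge T$, or $\infty$ if there is none. We have $t_k\le2T$ for all finite $k\le k_1$.

**Step 1: Comparison with the reference system.** We work on the event $|v_0|\le2$, which has probability at least $1-2/m$. Put
$$\Delta_k=W_k-(\Theta_0,\bar v_k),\qquad u_k=f_k-\bar f_k .$$
Let $\tau$ be the minimum of $k_1$ and the first index with $|\Delta_k|>\rho$. For $k<\tau$, all neurons lie in $\Omega$ and (6) applies. Thus
$$\Delta_{k+1}=\Delta_k-h_k\big(J_k^*u_k+z_k+\xi_k\big),\qquad z_k=J_k^*\bar f_k-(0,\Sigma\bar v_k).$$

The $c$-component of $z_k$ is zero. Its $w_i$-component is $\langle\bar f_k,\varphi_{\theta_{i,k}}-\varphi_{\theta_{i,0}}\rangle$, and its $\theta_i$-component is $w_{i,k}\,\mathbb E\bar f_k(X)1_{\theta_{i,k}}(X)\bar X$. By (9), $|z_k|\le4[\bar f_k]$.

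Write $J_k\Delta_k=u_k+q_k$, with $q_k$ as in Lemma A.1. Then
$$-2\langle u_k,J_k\Delta_k\rangle\le-\|u_k\|^2+\|q_k\|^2 .$$
Expanding the square and using (6) gives
$$
\begin{aligned}
\mathbb E_k|\Delta_{k+1}|^2\le{}&|\Delta_k|^2-(1-C\eta_0)h_k\|u_k\|^2+h_k\|q_k\|^2\\
&+8h_k\rho[\bar f_k]+32h_k^2[\bar f_k]^2+C\nu_k\big(1+\|\bar f_k\|^2\big).
\end{aligned}
$$
We drop the negative term and sum up to $\tau\wedge N$. Lemmas A.1 and C.1 show that, uniformly in $N$,
$$\mathbb E|\Delta_{\tau\wedge N}|^2\le C\Big(T\rho^4+\frac{T\rho^3}{r\sqrt m}+\rho\sqrt{\frac{dT}m}+\frac{dT}m\Big).$$
After division by $\rho^2$, the four terms are at most $\delta^{1/3}$, $\delta^{1/2}$, $\delta^{1/3}$ and $\delta^{2/3}$. By Markov's inequality, with probability at least $1-C\delta^{1/3}$ we have $|\Delta_k|\le\rho$ for all finite $k\le k_1$.

If $k_1=\infty$, this proves the theorem. Otherwise Lemma C.1 gives $\mathbb E|\bar v_{k_1}|^2\le4/m$, so $\mathbb P(|\bar v_{k_1}|>\rho)\le4\delta^{2/3}$. With probability at least $1-C\delta^{1/3}$, we therefore also have
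$$|\Theta_{k_1}-\Theta_0|\le r/4,\qquad|v_{k_1}|\le2\rho. \tag{10}$$

**Step 2: The remaining path is short.** Condition on a history satisfying (10). Let $\tau'$ be the first $k\ge k_1$ with $|\Theta_k-\Theta_{k_1}|>r/2$ or $|v_k|>1$. Before $\tau'$, conditions (b) and (c) and the bounds (6) apply.

The network is linear in $v$, so the inner product of $v_k$ with the $v$-component of $J_k^*f_k$ equals $\|f_k\|^2$. Hence
$$\mathbb E_k|v_{k+1}|^2\le|v_k|^2-h_k\|f_k\|^2+C\nu_k. \tag{11}$$
Summing yields, uniformly in $N\ge k_1$,
$$\mathbb E|v_{\tau'\wedge N}|^2+\mathbb E\sum_{k_1\le k<\tau'\wedge N}h_k\|f_k\|^2\le C\rho^2. \tag{12}$$

By (b), the $\Theta$-component of $J_k^*f_k$ has norm at most $|w_{\cdot,k}|\|f_k\|\le\|f_k\|^2/r$. The drift of the stopped hidden layer therefore has expected total length at most $C\rho^2/r\le C\delta^{1/3}r$.

By (6) and (12), its martingale part has total variance at most $C\rho^2\le C\delta^{1/3}r^2$. Markov's and Doob's inequalities show that each part stays below $r/4$, except with probability $C\delta^{1/3}$. By (12), stopping because $|v_k|>1$ has probability at most $C\rho^2$.

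Thus $\mathbb P(\tau'<\infty)\le C\delta^{1/3}$. This proves (i), and (ii) follows from (1).

**Step 3: Convergence.** Consider the event $\tau'=\infty$. The drift of $\Theta_k$ is absolutely summable and its martingale part is bounded in $L^2$. Hence $\Theta_k$ converges almost surely.

By (11) and the supermartingale convergence theorem, $|v_k|$ converges. If $t_k\to\infty$, then (12) implies $\liminf_k\|f_k\|=0$. Since $|w|\le\|f_W\|/r$ and $|c|\le\|f_W\|+|\Theta||w|$, we obtain $v_k\to0$.

All limiting neurons lie in the open set $\Omega$. By (1), the limit is a local minimum. $\blacksquare$

## Appendix E. Proof of Proposition 14

We may assume that $\varepsilon$ is smaller than a universal constant. Let
$$I_l=\{i:|\theta_{i,0}-\theta_l^*|\le\varepsilon/S\}.$$
We work on the event that $|\Theta_0|^2\le50m$, $|v_0|\le2$ and $|I_l|\ge\mu m/2$ for all $l$. By the Chebyshev and Chernoff bounds, it fails with probability at most $C/m+Ne^{-\mu m/8}$.

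**The comparator.** Partition $\{|\theta|\le1/\varepsilon\}$ into at most $(5/\varepsilon^2)^{d+1}$ cells of diameter at most $\varepsilon$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ that averages the coordinates of the neurons in each cell and sets all other coordinates to zero. Then
$$\mathbb E|\Pi w_{\cdot,0}|^2\le\frac{2A}m,$$
$$\mathbb E\Big\|\sum_i\big((I-\Pi)w_{\cdot,0}\big)_i\,\varphi_{\theta_{i,0}}\Big\|^2\le2\varepsilon^2+2\,\mathbb E\big[|\theta_{1,0}|^2\,1\{|\theta_{1,0}|>1/\varepsilon\}\big]\le C\varepsilon^2 .$$
Define $\bar W=(\Theta_0,(0,\bar w))$ by
$$\bar w=(I-\Pi)w_{\cdot,0}+\sum_l\gamma_l\frac{1_{I_l}}{|I_l|}.$$
It satisfies $\mathbb E|W_0-\bar W|^2\le CA/m$ and $\mathbb E\|f_{\bar W}-f^*\|^2\le C\varepsilon^2$. After discarding an event of probability at most $C\varepsilon$, we may assume that $\|f_{\bar W}-f^*\|^2\le\varepsilon/20$.

**The dynamics.** Put $\Delta_k=W_k-\bar W$ and $u_k=f_k-f^*$. Let $\tau$ be the first index at which $|\Delta_k|>\varepsilon$, or $\|u_k\|^2\le\varepsilon$, or $k=K$.

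For $k<\tau$ we have $|\bar w|\le3$, and the first bound of Lemma A.1 gives $\|J_k\Delta_k-u_k\|^2\le\varepsilon/4$. Expanding the square and using (6), we obtain
$$\mathbb E_k|\Delta_{k+1}|^2\le|\Delta_k|^2-\tfrac12h_k\|u_k\|^2+\tfrac14h_k\varepsilon+C\nu_k\le|\Delta_k|^2-\tfrac14h_k\varepsilon+C\nu_k .$$
Since $d\le A$, summing gives
$$\mathbb E|\Delta_\tau|^2+\frac\varepsilon4\,\mathbb E\,t_\tau\le\frac{CA}m .$$
By the assumptions on $m$ and $t_K$, each of the events $|\Delta_\tau|>\varepsilon$ and $\tau=K$ has probability at most $C\varepsilon$. Outside them, $\|u_\tau\|^2\le\varepsilon$. $\blacksquare$
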